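\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Contraction of switched systems in $\ell_p$ and Euclidean metrics:\\ a dimension-free comparison for rank-one switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how much a weighted $\ell_p$ matrix measure can gain over a Euclidean one for systems made of a linear part and independent rank-one switching terms. This class contains the continuous matching of two affine modes and Lur'e systems with any number of scalar nonlinearities. Let $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$. Suppose that all the modes contract in a norm $|\Theta x|_p$, with $\Theta$ square and invertible. We prove that, once the switching terms are divided by $C\sqrt{p^*}$, the modes contract at the same rate in a norm $|D\Theta x|_2$ with $D$ diagonal, and that the circle criterion certifies this. The constant $C$ depends neither on the dimension nor on the number of switching terms. A factor $\sqrt{p^*-1}$ can be needed already for two modes, and no factor suffices for $p=1,\infty$. For homogeneous polynomial Lyapunov functions of degree $2d$ a factor $2d+1$ suffices; for quartic ones and two modes the exact factor is $\sqrt3$. The results are applied to stability margins, delayed nonlinearities and diffusive networks.
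\end{abstract}

\section{Introduction}

Matrix measures give one of the simplest tests for the incremental stability of a nonsmooth system. Building on the smooth theory \cite{LS}, di Bernardo, Liuzza and Russo \cite{dBLR} studied piecewise-smooth continuous (PWSC) systems and time-dependent switched systems (TSS). They showed that trajectories converge to each other when a single matrix measure is uniformly negative on the Jacobians of all the modes. Earlier results for piecewise affine systems \cite{PPWN} use a common quadratic Lyapunov function (CQLF), that is, a Euclidean measure.

The freedom to choose a non-Euclidean norm is a main attraction of the contraction approach. Weighted $\ell_p$ measures have since been used for diffusive networks \cite{AS} and for Lur'e systems, for which an $\ell_p$ version of the S-lemma is developed in \cite{PDB}. Our question is how much this freedom can buy. We measure it by the size of the switching terms that can be certified. These terms are taken to have rank one, as continuity across a switching hyperplane requires.

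The quadratic side of the question is well understood. For one switching term, a CQLF exists exactly when the circle criterion holds \cite{SN,KN}. For several terms, the matrix cube theorem of Ben-Tal and Nemirovski \cite{BN} puts the circle criterion within a factor $\pi/2$ of the best CQLF. This is the closest earlier result, and it corresponds to $p=2$ below. Megretski \cite{Meg} asked whether the circle criterion is within a constant factor of the true stability margin, which amounts to allowing all norms. That question is taken up in \cite{Meg2,Sol}, and we claim no priority for its negative answer. General bounds on the accuracy of quadratic or polynomial Lyapunov functions, such as those in \cite{PJ}, depend on the dimension. We know of no dimension-free comparison for this class of systems when $p\neq2$.

We prove that the largest possible gain of a weighted $\ell_p$ measure over the Euclidean ones lies between $\sqrt{p^*-1}$ and $C\sqrt{p^*}$ (Theorems \ref{thm:main} and \ref{thm:opt}). The upper bound holds in every dimension and for any number of switching terms. Thus $\mu_1$ and $\mu_\infty$ are the only $\ell_p$ measures whose advantage is unbounded. The Euclidean metric that we obtain has the same axes as the original norm, and the contraction rate is unchanged. We also bound the gain of polynomial Lyapunov functions in terms of their degree alone (Theorem \ref{thm:poly}).

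From a methodological viewpoint, the main step is to extend a scalar inequality to vectors whose entries lie in a Euclidean space. This follows the pattern of Grothendieck's theorem and of the change of density theorems related to it \cite{JJ,Pis}. Averaging over Gaussian projections is not enough by itself, because the inequality contains products of two absolute values, and one factor may be concentrated where the other is small. We exclude this by testing the inequality on nonlinear functions of the entries. The estimates for these tests were suggested by And\^o's theorem on contractive projections in $L_p$ \cite{Ando}.

\section{Mathematical Preliminaries}

The matrix measure induced by a norm is $\mu(M)=\lim_{h\searrow0}(\|I+hM\|-1)/h$. We write $\mu_p$ for the measure of the $\ell_p$ norm. For a square invertible $\Theta$, the measure of $|\Theta x|_p$ is $\mu_{\Theta,p}(M)=\mu_p(\Theta M\Theta^{-1})$. We set $p'=p/(p-1)$, $p^*=\max\{p,p'\}$ and $[t]^s=|t|^s\operatorname{sgn}t$. We have $\mu_p(M)=\mu_{p'}(M^T)$ and, for $1<p<\infty$,
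\begin{equation}\label{eq:lumer}
\mu_p(M)=\max_{|z|_p=1}J(z)^TMz,\qquad J(z)_j:=[z_j]^{p-1}
\end{equation}
(see e.g.\ \cite{PDB}). A norm without a subscript is Euclidean, $\ii$ is the imaginary unit, and $\av$ is the average over $[0,2\pi]$.

\subsection{Systems with rank-one switching}

Given $A\in\R^{n\times n}$ and $b_i,c_i\in\R^n$, we consider
\begin{equation}\label{eq:sys}
\dot x=f(x,t):=Ax+\sum_{i=1}^m b_i\,\phi_i(c_i^Tx,t)+u(t).
\end{equation}
The functions $\phi_i$ are measurable in $t$, and $u$ and $\phi_i(0,\cdot)$ are locally integrable. We say that \eqref{eq:sys} has \emph{gain} $\kappa$ if every $\phi_i(\cdot,t)$ is Lipschitz with constant $\kappa$. Caratheodory solutions then exist globally and are unique. The difference $e$ of two solutions satisfies $\dot e=A(\delta(t))e$ with $\delta(t)\in[-\kappa,\kappa]^m$, where
\[
A(\delta):=A+\sum_{i=1}^m\delta_i\,b_ic_i^T .
\]
The choice $\phi_i(y,t)=\kappa|y-h_i|$ gives a PWSC system. Every continuous matching of two affine fields along a hyperplane has this form, with $m=1$. The choice $\phi_i(y,t)=\delta_i(t)y$ gives a TSS. Other bounded slope intervals are reduced to symmetric ones by moving their midpoints into $A$.

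\subsection{Fourier and Hermite expansions}

For $s>0$ we have $[\cos\theta]^s=\ell(s)\sum_{k\text{ odd}}\gamma_k(s)\cos k\theta$, where
\begin{equation}\label{eq:fourier}
\ell(s)=2\av|\cos|^{s+1},\qquad \gamma_1(s)=1,\qquad \gamma_{k+2}(s)=\frac{s-k}{s+k+2}\,\gamma_k(s).
\end{equation}
The recursion follows from the equation $\psi'\cos\theta=-s\psi\sin\theta$ satisfied by this function.

Let $\hat\sigma_k$ be the coefficients of a function $\sigma$ in the orthonormal Hermite basis, and let $M_q$ be the $q$-th absolute moment of a standard normal variable. For $\sigma=[\,\cdot\,]^s$ the even coefficients vanish, and $t\sigma'=s\sigma$ gives
\begin{equation}\label{eq:hermite}
\hat\sigma_1=M_{s+1},\qquad \hat\sigma_k=M_{s+1}\frac{(s-1)(s-3)\cdots(s-k+2)}{\sqrt{k!}}\quad(k=3,5,\dots).
\end{equation}
If $g$ is a standard Gaussian vector and $v,v'$ are unit vectors, Mehler's formula \cite{Jan} reads
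\begin{equation}\label{eq:mehler}
\E\,\sigma(\ip gv)\,\psi(\ip g{v'})=\sum_k\hat\sigma_k\hat\psi_k\ip v{v'}^k .
\end{equation}
It also holds for functions of the pair $(\ip gv,\ip{g'}v)$, where $g'$ is an independent copy of $g$. In that case $\hat\sigma_k\hat\psi_k$ is replaced by the inner product of the two components of degree $k$.

If a function and all its derivatives are bounded, the norm of its component of degree $k$ is $O(k^{-q})$ for every $q$, with a constant depending only on $q$ and those bounds. This is seen by applying the Ornstein--Uhlenbeck operator $q$ times.

\section{Contraction and the Circle Criterion: a brief overview}

\begin{definition}
The family $A(\cdot)$ is \emph{contracting at gain $\kappa$} in the measure $\mu$, with rate $\eta\ge0$, if $\mu(A(\delta))<-\eta$ for all $\delta\in[-\kappa,\kappa]^m$. When no rate is mentioned, $\eta=0$.
\end{definition}

Since $\mu$ is convex, it suffices to check the $2^m$ modes $\delta\in\{-\kappa,\kappa\}^m$. When all these modes occur, this is the condition of \cite{dBLR}. It implies that any two solutions of a system \eqref{eq:sys} of gain $\kappa$ approach each other exponentially.

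\begin{definition}
The \emph{circle criterion} holds at gain $\kappa$, with rate $\eta$, if there are $P\succ0$ and $\tau_i>0$ such that
\begin{equation}\label{eq:circle}
A^TP+PA+2\eta P+\kappa\sum_{i=1}^m\left(\tau_iPb_ib_i^TP+\tau_i^{-1}c_ic_i^T\right)\prec0 .
\end{equation}
\end{definition}

Condition \eqref{eq:circle} is equivalent to a linear matrix inequality. It implies contraction at gain $\kappa$ and rate $\eta$ in the norm $(x^TPx)^{1/2}$. Suppose that $m=1$, $\eta=0$ and $A$ is Hurwitz, and let $G(s)=c^T(sI-A)^{-1}b$. The bounded real lemma \cite{BEFB} then states that \eqref{eq:circle} is feasible if and only if $\kappa|G(\ii\omega)|<1$ for all real $\omega$.

We will use the dual form of the criterion. Let $H$ be a finite-dimensional Euclidean space. Real matrices act on $x=(x_1,\dots,x_n)\in H^n$ in the natural way; for instance $c_i^Tx=\sum_jc_{ij}x_j\in H$.

\begin{lem}\label{lem:dual}
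Let $\kappa>0$ and $\eta=0$, and let $\mathcal P$ be a convex cone of symmetric matrices containing $0$. Suppose that \eqref{eq:circle} has no solution with $P\in\mathcal P$ and $\tau_i>0$. Then there are $x\in H^n\setminus\{0\}$ and $u\in H^m$, with $H=\R^{n+m}$, such that $w:=Ax+\sum_ib_iu_i$ satisfies
\[
|u_i|\le\kappa|c_i^Tx|\quad\text{for all }i,\qquad \sum_{j,l}P_{jl}\ip{x_j}{w_l}\ge0\quad\text{for all }P\in\mathcal P .
\]
\end{lem}

\noindent{\bf Proof.}
Consider the quadratic forms
\[
2z^TP\Big(Az+\sum_ib_iv_i\Big)+\sum_id_i\big(\kappa^2(c_i^Tz)^2-v_i^2\big),\qquad P\in\mathcal P,\ d_i\ge0,
\]
in $(z,v)\in\R^{n+m}$. None is negative definite. Otherwise all $d_i$ would be positive, and maximizing over $v$ would give \eqref{eq:circle} with $\tau_i=1/(\kappa d_i)$. By separation, some nonzero $Z\succeq0$ has a nonnegative inner product with all these forms. Write $Z$ as the Gram matrix of $x_1,\dots,x_n,u_1,\dots,u_m$. Taking $P=0$, and then $d=0$, gives the two inequalities. Finally, $x=0$ would force $u=0$ and $Z=0$. \qed

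\section{From $\ell_p$ Contraction to Euclidean Contraction}

Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1<p<\infty$, let $n$ and $m$ be arbitrary, and set
\[
\kappa_p:=\frac1{C\sqrt{p^*}} .
\]
Suppose that $A(\cdot)$ is contracting at gain $1$ in $\mu_{\Theta,p}$, with rate $\eta$. Then the circle criterion holds at gain $\kappa_p$, with the same rate and with $P=\Theta^TD^2\Theta$ for some positive diagonal matrix $D$. In particular, $A(\cdot)$ is contracting at gain $\kappa_p$ and rate $\eta$ in $\mu_{D\Theta,2}$.
\end{thm}

The theorem will follow from an inequality for vectors with entries in $H$. For $p\ge2$ and $x\in H^n$, let $J(x)_j=|x_j|^{p-2}x_j$ and
\[
S(x):=-\sum_{j,l}A_{jl}\ip{J(x)_j}{x_l},\qquad W(x):=\sum_{i=1}^m|b_i^TJ(x)|\,|c_i^Tx| .
\]
By \eqref{eq:lumer}, contraction at gain $1$ in $\mu_p$ means exactly that
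\begin{equation}\label{eq:hyp}
W(z)<S(z)\qquad\text{for all }z\in\R^n\setminus\{0\}.
\end{equation}
If $x\in H^n$ and $z_j=\ip g{x_j}$, then \eqref{eq:mehler} gives
\begin{equation}\label{eq:pos}
\E S(z)=M_p\,S(x).
\end{equation}
Hence \eqref{eq:hyp} implies $S(x)>0$ for all $x\in H^n\setminus\{0\}$.

\begin{prop}\label{prop:vec}
There is an absolute constant $C_0$ such that, if $2\le p<\infty$ and \eqref{eq:hyp} holds, then $W(x)\le C_0\sqrt p\,S(x)$ for every $H$ and every $x\in H^n$.
\end{prop}

We first treat the plane $H=\C$, where the factor $\sqrt p$ arises. We then show that further dimensions cost only a constant.

\subsection{Entries in the plane}

\begin{lem}\label{lem:plane}
There is an absolute constant $C_1$ such that, if $4\le p<\infty$ and \eqref{eq:hyp} holds, then $W(x)\le C_1\sqrt p\,S(x)$ for all $x\in\C^n$.
\end{lem}

\noindent{\bf Proof.}
Write $x_j=r_je^{\ii\theta_j}$. For odd $k\ge1$ let $x^{(k)}_j=r_je^{\ii k\theta_j}$ and
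\[
a_k=S(x^{(k)})\ge0,\qquad B_{ik}=b_i^TJ(x^{(k)}),\qquad C_{ik}=c_i^Tx^{(k)} .
\]
We must bound $\sum_i|B_{i1}C_{i1}|$ by $C_1\sqrt p\,a_1$. Put $s=1/(p-1)\le1/3$, $\alpha_k=\gamma_k(p-1)$ and $\beta_k=\gamma_k(s)$.

\medskip\noindent\emph{Step 1: relations between harmonics.}
Take $z_j(t)=r_j\cos(\theta_j-t)$. Then $c_i^Tz=\re(C_{i1}e^{-\ii t})$ and $b_i^TJ(z)=\ell(p-1)\,q_i(t)$, where $q_i$ has the Fourier series $\sum_k\alpha_k\re(B_{ik}e^{-\ii kt})$. Also $\av S(z)=\frac12\ell(p-1)a_1$. So \eqref{eq:hyp} gives
\[
\sum_i\av\big|q_i(t)\re(C_{i1}e^{-\ii t})\big|\le\tfrac12a_1 .
\]
The coefficient of $e^{-\ii(k+1)t}$ in the $i$-th product is $\frac14(\alpha_kB_{ik}C_{i1}+\alpha_{k+2}B_{i,k+2}\overline{C_{i1}})$. A Fourier coefficient is bounded by the average modulus, so
\[
\sum_i|C_{i1}|\,\big||\alpha_{k+2}B_{i,k+2}|-|\alpha_kB_{ik}|\big|\le2a_1.
\]
Telescoping, we find for every odd $k$
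\begin{equation}\label{eq:T1}
\sum_i|C_{i1}|\,\big||\alpha_kB_{ik}|-|B_{i1}|\big|\le(k-1)a_1 .
\end{equation}
The same argument with $z_j(t)=r_j[\cos(\theta_j-t)]^s$ exchanges the roles of the two factors and gives
\begin{equation}\label{eq:T2}
\sum_i|B_{i1}|\,\big||\beta_kC_{ik}|-|C_{i1}|\big|\le(k-1)a_1 .
\end{equation}
Applying \eqref{eq:T1}, with index $3$, to $x^{(k)}$ in place of $x$ gives
\begin{equation}\label{eq:T3}
\sum_i|C_{ik}|\,\big||\alpha_3B_{i,3k}|-|B_{ik}|\big|\le2a_k .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the harmonic.}
From now on $k$ is the least odd integer not smaller than $2\sqrt p$, so that $k\le3\sqrt p$. We claim that
\begin{equation}\label{eq:coef}
\alpha_3\ge\tfrac13,\qquad|\alpha_k|\le1,\qquad|\alpha_{3k}|\le\tfrac1{12}|\alpha_k|,\qquad \frac{e^{-6}}k\le|\beta_k|\le\frac1k .
\end{equation}
The first two bounds are immediate from \eqref{eq:fourier}. To pass from $|\alpha_k|$ to $|\alpha_{3k}|$ we multiply by $k$ factors of the form $|p-h|/(p+h)$, with $k<h<3k$. Each is at most $\exp(-2\min\{h/p,p/h\})$. Their product is therefore at most $\exp(-2\min\{k^2/p,p/3\})\le e^{-8/3}<1/12$. Next,
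\[
k|\beta_k|=\prod_{j=1,3,\dots,k-2}\frac{1-s/j}{1+s/(j+2)} .
\]
Each factor lies in $[e^{-3s},1]$, and $sk\le3\sqrt p/(p-1)\le2$. This proves \eqref{eq:coef}.

\medskip\noindent\emph{Step 3: a bound on $a_k$.}
Let $\psi(\theta)=\cos\theta-\frac18\beta_k\cos k\theta$ and $\varphi=[\psi]^s$, and let $\varphi_1,\varphi_k$ be the cosine coefficients of $\varphi$ of orders $1$ and $k$. Since $k$ is odd, $|\cos k\theta|\le k|\cos\theta|$. Thus $\psi$ has the sign of $\cos\theta$ and $|\psi|\ge\frac12|\cos\theta|$. The mean value theorem gives
\[
\big|\varphi-[\cos\theta]^s\big|\le\tfrac14|\beta_k|\,s\,|\cos\theta|^{s-1}.
\]
From $\sin t\ge2t/\pi$ on $[0,\pi/2]$ we get $s\av|\cos|^{s-1}\le1$. Hence $|\varphi_k-\ell(s)\beta_k|\le\frac12|\beta_k|$. As $\ell(s)\ge1$, it follows that $\beta_k\varphi_k\ge\frac12\beta_k^2$. Also $\varphi_1\le4$, because $|\varphi|\le2$.

For $z_j(t)=r_j\varphi(\theta_j-t)$ we have $J(z)_j=r_j^{p-1}\psi(\theta_j-t)$. Therefore $0\le2\av S(z)=\varphi_1a_1-\frac18\beta_k\varphi_ka_k$, and
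\begin{equation}\label{eq:ak}
a_k\le64\,a_1/\beta_k^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Call $i$ \emph{regular} if $B_{i1}C_{i1}\ne0$ and the three numbers
\[
\frac{|\alpha_kB_{ik}|}{|B_{i1}|},\qquad\frac{|\alpha_{3k}B_{i,3k}|}{|B_{i1}|},\qquad\frac{|\beta_kC_{ik}|}{|C_{i1}|}
\]
lie in $[\frac12,\frac32]$. By \eqref{eq:T1} and \eqref{eq:T2}, the other indices contribute at most $2(k+3k+k)a_1=10ka_1$ to $W(x)$. If $i$ is regular, then $\alpha_k$ and $\alpha_{3k}$ are nonzero, and \eqref{eq:coef} gives
\[
|\alpha_3B_{i,3k}|-|B_{ik}|\ge\Big(2-\frac32\Big)\frac{|B_{i1}|}{|\alpha_k|}\ge\frac{|B_{i1}|}2,\qquad|C_{ik}|\ge\frac{|C_{i1}|}{2|\beta_k|}.
\]
By \eqref{eq:T3} and \eqref{eq:ak}, the regular indices contribute at most $8|\beta_k|a_k\le512\,e^6k\,a_1$. Since $k\le3\sqrt p$, the lemma follows. \qed

\subsection{Entries in an arbitrary Euclidean space}

Before proving Proposition \ref{prop:vec} we record a simple estimate.

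\begin{lem}\label{lem:gauss}
For every $K>0$ there is $\varepsilon(K)>0$ with the following property. Let $g_1,g_2$ be standard normal variables with any joint law, and let $Q$ satisfy $\E Q^2\le K$ and $\E Qg_1=1$. Then $\E\big(|Q|\min\{1,|g_2|\}\big)\ge\varepsilon(K)$.
\end{lem}

\noindent{\bf Proof.}
Let $\Omega=\{|g_1|>T\}\cup\{|g_2|<1/T\}$. By H\"older's inequality, $\E(|Qg_1|1_\Omega)\le K^{1/2}(3\Pr\Omega)^{1/4}$. This is at most $\frac12$ for some $T=T(K)\ge1$. Outside $\Omega$ we have $|g_1|\le T^2\min\{1,|g_2|\}$, so we can take $\varepsilon(K)=1/(2T^2)$. \qed

\medskip\noindent{\bf Proof (Proposition \ref{prop:vec}).}
The ratio $W(x)/S(x)$ is continuous, invariant under scaling, and depends only on the Gram matrix of $x$. Its supremum $R$ over all $H$ and all $x\ne0$ is therefore attained. We fix a maximizer $x$ and may assume $R>0$.

Write $x_j=r_jv_j$ with $r_j\ge0$ and $|v_j|=1$. Tensor powers now take the place of harmonics. For odd $k$, let $x^{(k)}_j=r_jv_j^{\otimes k}$ and
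\[
a_k=S(x^{(k)})=-\sum_{j,l}A_{jl}r_j^{p-1}r_l\ip{v_j}{v_l}^k>0,\qquad B_{ik}=b_i^TJ(x^{(k)}),\qquad C_{ik}=c_i^Tx^{(k)}.
\]
These sequences are bounded in $k$, so the series below converge absolutely. Let $I$ be the set of indices with $|B_{i1}||C_{i1}|>0$. The weights $\pi_i=|B_{i1}||C_{i1}|/(Ra_1)$, $i\in I$, sum to one.

\medskip\noindent\emph{Step 1: growth of $a_k$.}
Let $\nu=1-2/p$ and $z_j=r_j[\ip g{v_j}]^{1-\nu}$. Then $J(z)_j=r_j^{p-1}[\ip g{v_j}]^{1+\nu}$. By \eqref{eq:hermite}, the Hermite coefficients of these two powers have opposite signs, or vanish, for every odd $k\ge3$. So \eqref{eq:mehler} and $\E S(z)\ge0$ give
\begin{equation}\label{eq:ando}
\sum_{k=3,5,\dots}\omega_ka_k\le a_1,\qquad\omega_k:=\frac{\nu^2}{k!}\prod_{l=2,4,\dots,k-3}(l^2-\nu^2).
\end{equation}
If $p\ge4$, then $\omega_3\ge\frac1{24}$ and $\omega_{k+2}/\omega_k\ge k(k-2)/(k+2)^2$. The product of these ratios telescopes and gives $\omega_k\ge1/(3k^3)$. Thus
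\begin{equation}\label{eq:cubic}
a_k\le3k^3a_1\qquad(p\ge4).
\end{equation}

\medskip\noindent\emph{Step 2: use of maximality.}
Apply $W\le RS$ to the vector with entries $r_j(\sqrt{1-h}\,v_j\oplus\sqrt h\,v_j^{\otimes k})$, where $0\le h\le1$. These entries still have norms $r_j$, so
\[
\sum_{i\in I}\big((1-h)|B_{i1}|^2+h|B_{ik}|^2\big)^{1/2}\big((1-h)|C_{i1}|^2+h|C_{ik}|^2\big)^{1/2}\le R\big((1-h)a_1+ha_k\big).
\]
Equality holds at $h=0$. Comparing the derivatives there, we obtain
\begin{equation}\label{eq:tame}
\sum_{i\in I}\pi_i\left(\frac{|B_{ik}|^2}{|B_{i1}|^2}+\frac{|C_{ik}|^2}{|C_{i1}|^2}\right)\le\frac{2a_k}{a_1}.
\end{equation}

\medskip\noindent\emph{Step 3: random test functions.}
Let $\sigma$ be an odd function, square integrable for the Gaussian measure, such that
\begin{equation}\label{eq:K}
\hat\sigma_1>0,\qquad\sum_k\hat\sigma_k^2a_k\le K\hat\sigma_1^2a_1 .
\end{equation}
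For independent standard Gaussian vectors $g,g'$ in $H$, put
\[
Q_i=\sum_jb_{ij}r_j^{p-1}\sigma(\ip g{v_j}),\qquad Y_i=\sum_jc_{ij}r_j\,\sigma(\ip{g'}{v_j}).
\]
By \eqref{eq:mehler}, $\E(Q_ig)=\hat\sigma_1B_{i1}$ and $\E Q_i^2=\sum_k\hat\sigma_k^2|B_{ik}|^2$, and similarly for $Y_i$. By \eqref{eq:tame}, \eqref{eq:K} and Markov's inequality, there is a set $I'\subseteq I$ with $\sum_{i\in I'}\pi_i\ge\frac12$ on which
\[
\E Q_i^2\le4K\hat\sigma_1^2|B_{i1}|^2,\qquad\E Y_i^2\le4K\hat\sigma_1^2|C_{i1}|^2 .
\]
Apply Lemma \ref{lem:gauss} with $g_1=\ip g{B_{i1}}/|B_{i1}|$, and likewise for $Y_i$. With $\varepsilon=\varepsilon(4K)$, for $i\in I'$ and any standard normal $g_2$ we get
\begin{equation}\label{eq:lower}
\E\big(|Q_i|\min\{1,|g_2|\}\big)\ge\varepsilon\hat\sigma_1|B_{i1}|,\qquad\E|Y_i|\ge\varepsilon\hat\sigma_1|C_{i1}| .
\end{equation}

\medskip\noindent\emph{Step 4: the case $2\le p\le4$.}
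Take $\sigma=[\,\cdot\,]^{p-1}$, so that $\hat\sigma_1=M_p$. We have $p-2=p\nu$, and for $l\ge2$,
\[
(l-(p-2))^2\le l^2-2(p-2)\le l^2-\nu^2 .
\]
Hence \eqref{eq:hermite} gives $\hat\sigma_k^2\le p^2\omega_k\hat\sigma_1^2$ for odd $k\ge3$. By \eqref{eq:ando}, condition \eqref{eq:K} holds with $K=17$.

For $z_j=\ip g{x_j}$ we have $b_i^TJ(z)=Q_i$ and $c_i^Tz=\ip g{C_{i1}}$. Combining \eqref{eq:pos}, \eqref{eq:hyp} and \eqref{eq:lower}, with $g_2=\ip g{C_{i1}}/|C_{i1}|$, we find
\[
M_pa_1\ge\E W(z)\ge\varepsilon M_p\sum_{i\in I'}|B_{i1}||C_{i1}|\ge\tfrac12\varepsilon M_pRa_1 .
\]
So $R\le2/\varepsilon(68)$.

\medskip\noindent\emph{Step 5: the case $p\ge4$.}
Fix a smooth odd nondecreasing function $\sigma$ that equals $0$ on $[0,2]$ and $\frac12$ on $[3,\infty)$. Its Hermite coefficients decay faster than any power. By \eqref{eq:cubic}, condition \eqref{eq:K} holds with an absolute constant $K$.

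Fix also a smooth radial function $\chi:\C\to[0,1]$ that equals $0$ for $|w|\le1$ and $1$ for $|w|\ge2$. For $w\ne0$ and $|\zeta|\le1$ define
\[
F(w)=\sigma(\re w)+\ii\,\sigma(\im w),\qquad U_\zeta(w)=\frac{F(w)+\zeta w/|w|}{1+\overline{F(w)}\,\zeta w/|w|},
\]
and set $U_\zeta(0)=0$. Since $|F|\le1/\sqrt2$, the function $U_\zeta(w)$ is holomorphic in $\zeta$ on a neighborhood of the closed unit disc. It has modulus one when $|\zeta|=1$ and $w\neq0$. Moreover $U_0=F$, and $\chi=1$ wherever $F\ne0$.

Let $\xi_j=\ip g{v_j}+\ii\ip{g'}{v_j}$, and define $z^\zeta\in\C^n$ by $z_j^\zeta=r_j\chi(\xi_j)U_\zeta(\xi_j)$. For $|\zeta|=1$, the $i$-th term of $W(z^\zeta)$ is the modulus of
\[
\Big(\sum_jb_{ij}r_j^{p-1}\chi(\xi_j)^{p-1}U_\zeta(\xi_j)\Big)\Big(\sum_jc_{ij}r_j\chi(\xi_j)U_\zeta(\xi_j)\Big).
\]
This product is holomorphic in $\zeta$. At $\zeta=0$ its first factor has real part $Q_i$ and its second factor has imaginary part $Y_i$. The mean value property and Lemma \ref{lem:plane} give
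\begin{equation}\label{eq:decouple}
\sum_i|Q_i||Y_i|\le\av W(z^{\zeta})\le C_1\sqrt p\,\av S(z^{\zeta}),
\end{equation}
where the averages are over $|\zeta|=1$.

For $|\zeta|=1$, the function $\chi U_\zeta$ is odd and smooth, does not depend on $p$, and has derivatives bounded uniformly in $\zeta$. Its Hermite component of degree $k$ therefore has norm at most $C_2k^{-5}$, with $C_2$ absolute. The components of $\chi^{p-1}U_\zeta$ have norm at most $1$. Mehler's formula in two variables and \eqref{eq:cubic} give
\[
\E S(z^\zeta)\le C_2\sum_{k\text{ odd}}k^{-5}a_k\le6C_2a_1 .
\]
Now take expectations in \eqref{eq:decouple}. As $Q_i$ and $Y_i$ are independent, \eqref{eq:lower} yields
\[
\tfrac12\varepsilon^2\hat\sigma_1^2Ra_1\le\sum_{i\in I'}\E|Q_i|\,\E|Y_i|\le6C_1C_2\sqrt p\,a_1 .
\]
Here $\varepsilon$ and $\hat\sigma_1$ are absolute positive constants, so the proposition is proved. \qed

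\subsection{Construction of the Euclidean metric}

\noindent{\bf Proof (Theorem \ref{thm:main}).}
Changing coordinates by $\Theta$ and replacing $A$ by $A+\eta I$, we may assume $\Theta=I$ and $\eta=0$. Let $C=2C_0$.

Let $p\ge2$, and suppose that \eqref{eq:circle} with $\kappa=\kappa_p$ has no nonnegative diagonal solution $P$. Lemma \ref{lem:dual} provides $x\neq0$, $u$ and $w$ with $|u_i|\le\kappa_p|c_i^Tx|$ and $\ip{x_j}{w_j}\ge0$ for all $i,j$. By Proposition \ref{prop:vec},
\[
0\le\sum_j\ip{J(x)_j}{w_j}=-S(x)+\sum_i\ip{b_i^TJ(x)}{u_i}\le-S(x)+\kappa_pW(x)\le-\tfrac12S(x)<0,
\]
a contradiction. So a nonnegative diagonal solution exists. Its diagonal is positive, because $P_{jj}=0$ would make the $(j,j)$ entry of the left-hand side of \eqref{eq:circle} nonnegative.

If $p<2$, apply this to the transposed family, which is contracting in $\mu_{p'}$. We obtain a positive diagonal $\tilde P$ with
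\[
A\tilde P+\tilde PA^T+\kappa_p\sum_i\big(\tau_i\tilde Pc_ic_i^T\tilde P+\tau_i^{-1}b_ib_i^T\big)\prec0 .
\]
Multiplying on both sides by $P=\tilde P^{-1}$ gives \eqref{eq:circle}, with multipliers $\tau_i^{-1}$. \qed

\subsection*{Remarks}
\begin{itemize}
\item Only the switching terms are reduced. The matrix $A$, the rate and the axes of the norm are all kept.
\item The hypothesis concerns all $2^m$ sign patterns, and $\Theta$ must be square. We make no claim for switching terms of higher rank. Rectangular weights with $p$ an even integer are covered, with a larger factor, by the next section.
\end{itemize}

\section{Polynomial Lyapunov Functions and Optimality}

Homogeneous polynomials are the other standard source of non-Euclidean certificates. Their advantage is also bounded independently of $n$ and $m$.

\begin{thm}\label{thm:poly}
Let $V$ be a positive definite homogeneous polynomial of degree $2d$ such that $\nabla V(z)^TA(\delta)z<0$ for all $z\ne0$ and all $\delta\in[-1,1]^m$. Then:
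\begin{enumerate}
\item the circle criterion holds at gain $1/(2d+1)$;
\item if $m=1$, then $|G(\ii\omega)|<\cot\frac{\pi}{2d+2}$ for all real $\omega$, so the circle criterion holds at gain $\tan\frac\pi{2d+2}$.
\end{enumerate}
\end{thm}

\noindent{\bf Proof.}
(1) We first claim that, if $q$ is a polynomial of degree at most $2d-1$ in a standard Gaussian vector $g$, and $e,e'$ are unit vectors, then
\begin{equation}\label{eq:polyineq}
|\E\,q\ip ge|\le(2d+1)\,\E\,|q\ip g{e'}| .
\end{equation}
Write $e$ as a combination of $e'$ and a unit vector $e''\perp e'$, with coefficients of modulus at most one. Set $\ip g{e'}=\varrho\sin t$ and $\ip g{e''}=\varrho\cos t$, and condition on $\varrho$ and on the remaining coordinates of $g$. Then $t$ is uniform and $q$ is a trigonometric polynomial of degree at most $2d-1$. Hence
\[
|\av q\cos t|=|\av q\,(\cos t-\cos(2d+1)t)|\le2\av|q\sin dt|\le2d\av|q\sin t|,
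\]
which proves \eqref{eq:polyineq}.

The matrix $A$ is Hurwitz, so any symmetric solution $P$ of \eqref{eq:circle} is positive definite. Suppose that there is none for $\kappa=1/(2d+1)$. Lemma \ref{lem:dual}, with $\mathcal P$ the space of all symmetric matrices, gives $x,u,w$ for which the matrix $(\ip{x_j}{w_l})$ is antisymmetric. Let $z_j=\ip g{x_j}$ and $q_i=b_i^T\nabla V(z)$. Gaussian integration by parts gives
\[
\E\sum_l\partial_lV(z)\ip g{w_l}=\sum_{j,l}\E\,\partial_j\partial_lV(z)\,\ip{x_j}{w_l}=0 .
\]
The hypothesis gives $\nabla V(z)^TAz<-\sum_i|q_i||c_i^Tz|$ almost surely. So the left-hand side is strictly smaller than
\[
\sum_i\Big(\E\,q_i\ip g{u_i}-\E\,|q_i\ip g{c_i^Tx}|\Big).
\]
By \eqref{eq:polyineq} and $|u_i|\le\kappa|c_i^Tx|$, every term is nonpositive. This is a contradiction.

(2) Write $G=G(\ii\omega)$. If $G$ is real, then $|G|<1$, since otherwise $A(1/G)$ would have the eigenvalue $\ii\omega$. Suppose that $G$ is not real, and let $z(t)=\re\big(e^{\ii t}(\ii\omega I-A)^{-1}b\big)$. Then $\omega z'=Az+b\cos t$ and $c^Tz=\re(Ge^{\ii t})$. The function
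\[
h(t)=\nabla V(z)^T(Az+b\cos t)=\omega\frac d{dt}V(z(t))
\]
is a trigonometric polynomial in $2t$ of degree at most $d$, with zero mean. Its sum over any $d+1$ points equally spaced modulo $\pi$ therefore vanishes.

If $|\cos t|\le|c^Tz(t)|$, then $c^Tz(t)\ne0$, because $G$ is not real, and the hypothesis gives $h(t)<0$. The remaining values of $t$ are those with $|\re G-\im G\tan t|<1$. Modulo $\pi$ they form an open arc, whose length $\vartheta$ is the angle under which the segment $[-1,1]$ is seen from $G$. If $\vartheta\le\pi/(d+1)$, we could place all $d+1$ points outside this arc. So $\vartheta>\pi/(d+1)$.

Finally, $\cot\vartheta=(|G|^2-1)/(2|\im G|)$. If $|G|\ge1$, this gives $\vartheta\le2\operatorname{arccot}|G|$, and the bound follows. \qed

\medskip
We now show that the order $\sqrt{p^*}$ in Theorem \ref{thm:main} cannot be improved, even for two modes and even if all Euclidean metrics are allowed.

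\begin{thm}\label{thm:opt}
Let $1\le p\le\infty$ and $\kappa>(p^*-1)^{-1/2}$, which means $\kappa>0$ when $p\in\{1,\infty\}$. There is a family with $m=1$ that is contracting at gain $1$ in $\mu_{\Theta,p}$, with $\Theta$ diagonal, and such that $A\pm\kappa bc^T$ have no CQLF.
\end{thm}

\noindent{\bf Proof.}
By Theorem \ref{thm:poly}(2) with $d=1$, it suffices to arrange $\kappa|G(\ii\omega)|>1$ for some $\omega$. Transposition preserves $G$ and exchanges $p$ and $p'$, so we may assume $p\ge2$. It is also enough to obtain $\mu_{\Theta,p}(A(\pm1))\le0$, since we can then subtract a small multiple of $I$ from $A$.

For $1<l<n$, $0<\beta\le1$ and $0<\rho<1$, consider a chain of first-order lags that is fed back from two taps:
\[
\dot z_j=z_{j-1}-z_j\quad(j=1,\dots,n),\qquad z_0=\rho\Big(\frac{1+\beta\delta}2\,z_l+\frac{1-\beta\delta}2\,z_n\Big).
\]
Here $b$ is the first basis vector and $c^Tz=\rho\beta(z_l-z_n)/2$. If $p=\infty$, the row sums show that $\mu_\infty(A(\pm1))\le0$. If $p<\infty$, choose
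\[
\rho=\Big(\frac{(1+\beta)^{p'}+(1-\beta)^{p'}}2\Big)^{-1/p'} .
\]
H\"older's inequality then gives $2|z_0|^p\le|z_l|^p+|z_n|^p$ for $\delta=\pm1$. By convexity, $\frac d{dt}|z_j|^p\le|z_{j-1}|^p-|z_j|^p$. Therefore
\[
\frac d{dt}\Big(2\sum_{j=1}^l|z_j|^p+\sum_{j=l+1}^n|z_j|^p\Big)\le2|z_0|^p-|z_l|^p-|z_n|^p\le0,
\]
so $\mu_{\Theta,p}(A(\pm1))\le0$ for a diagonal $\Theta$.

With $E_j=(1+s)^{-j}$, the transfer function is
\[
G(s)=\frac{\rho\beta(E_l-E_n)}{2-\rho(E_l+E_n)} .
\]
Let $\theta=\arccos\rho$, $l=\lfloor(2\pi-\theta)N\rfloor$, $n=\lfloor(2\pi+\theta)N\rfloor$ and $s=\ii/N$. As $N\to\infty$ we have $E_l\to e^{\ii\theta}$ and $E_n\to e^{-\ii\theta}$, so
\[
|G(\ii/N)|\to\frac{\beta}{\sqrt{\rho^{-2}-1}} .
\]
For $p=\infty$ this is unbounded as $\rho\to1$. For $p<\infty$ we have $\rho^{-2}=1+(p'-1)\beta^2+O(\beta^4)$, so it tends to $\sqrt{p-1}$ as $\beta\to0$. In both cases it can be made larger than $1/\kappa$. \qed

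\medskip
State-dependent Euclidean metrics do not help in this example. If $\dot x=Ax+\kappa b|c^Tx|$ were contracting at a positive rate in a $C^1$ Riemannian metric $P(x)$, then letting $x\to0$ from each side of the hyperplane would show that $P(0)$ defines a CQLF.

\section{Applications}

\subsection{Stability margins of piecewise linear systems}

For Hurwitz $A$, let $k_p$ be the supremum of the gains at which $A(\cdot)$ is contracting in $\mu_{\Theta,p}$ for some $\Theta$, with $k_p=0$ if there are none.

\begin{cor}
For $1<p<\infty$, the least constant $K_p$ such that $k_p\le K_pk_2$ for all families, of any dimension and with any number of terms, satisfies
\[
\sqrt{p^*-1}\le K_p\le C\sqrt{p^*}.
\]
For $p=1,\infty$ there is no such constant. For families with $m=1$ and $p\in\{4/3,4\}$, the least constant is exactly $\sqrt3$.
\end{cor}

\noindent{\bf Proof.}
The first two statements follow from Theorems \ref{thm:main} and \ref{thm:opt} by rescaling the $b_i$. For $p=4$, apply Theorem \ref{thm:poly}(2) to $V(z)=|\Theta z|_4^4$ and note that $\cot(\pi/6)=\sqrt3=\sqrt{p-1}$. For $p=4/3$, transpose. \qed

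\medskip
The same argument shows that, for $m=1$, the largest gain of quartic over quadratic Lyapunov functions is exactly $\sqrt3$.

\subsection{Incremental stability with delayed nonlinearities}

The circle criterion also tolerates delays. Theorem \ref{thm:main} passes this robustness to $\ell_p$ certificates, although these involve only the system without delays.

\begin{cor}
Let $1<p<\infty$, and let $A(\cdot)$ be contracting at gain $1$ in $\mu_{\Theta,p}$. Consider a system \eqref{eq:sys} of gain $\kappa_p$, in which $c_i^Tx(t)$ is replaced by $c_i^Tx(t-h_i)$, with arbitrary constant delays $h_i\ge0$. Then any two solutions with continuous initial histories converge to each other.
\end{cor}

\noindent{\bf Proof.}
Let $e$ be their difference, and take $P$ and $\tau_i$ from Theorem \ref{thm:main}. We have
\[
2|b_i^TPe(t)||c_i^Te(t-h_i)|\le\tau_i|b_i^TPe(t)|^2+\tau_i^{-1}|c_i^Te(t-h_i)|^2.
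\]
By \eqref{eq:circle}, the derivative of $e^TPe+\kappa_p\sum_i\tau_i^{-1}\int_{t-h_i}^t|c_i^Te|^2$ is then at most $-\epsilon|e|^2$ almost everywhere, for some $\epsilon>0$. So $e$ is bounded and square integrable, and $\dot e$ is bounded. Hence $e\to0$. \qed

\subsection{Convergence of networks}

Consider $N$ copies of \eqref{eq:sys} coupled over a connected undirected graph with Laplacian $L$ and algebraic connectivity $\lambda_2$:
\begin{equation}\label{eq:net}
\dot x_j=f(x_j,t)-\Gamma\sum_{l=1}^NL_{jl}x_l .
\end{equation}
A test based on the measure of the node matrix minus $\lambda_2\Gamma$ is proposed in \cite{dBLR} for switched linear nodes. For nonlinear nodes it is known on all graphs in weighted Euclidean norms \cite{Arc}, and on special graphs in other norms \cite{AS}. Because the matrix $D$ in Theorem \ref{thm:main} is diagonal, the $\ell_p$ test becomes valid on every graph once the gain is reduced by a factor that depends only on $p$.

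\begin{cor}
Let $1<p<\infty$ and $\eta>0$, and let $\Theta$ and $\Gamma\succeq0$ be diagonal. Suppose that
\[
\mu_{\Theta,p}\big(A(\delta)-\lambda_2\Gamma\big)<-\eta\qquad\text{for all }\delta\in[-1,1]^m .
\]
If $f$ has gain $\kappa_p$, then every solution of \eqref{eq:net} satisfies $|x_j(t)-x_l(t)|=O(e^{-\eta t})$ for all $j,l$.
\end{cor}

\noindent{\bf Proof.}
Theorem \ref{thm:main}, applied with $A-\lambda_2\Gamma$ in place of $A$, gives a positive diagonal $P$ such that
\[
(y-y')^TP\big(f(y,t)-f(y',t)\big)\le(y-y')^T(\lambda_2P\Gamma-\eta P)(y-y').
\]
The matrix $P\Gamma$ is symmetric and positive semidefinite. Let $e_j=x_j-\frac1N\sum_lx_l$ and
\[
V=\sum_je_j^TPe_j=\frac1{2N}\sum_{j,l}(x_j-x_l)^TP(x_j-x_l).
\]
By the second expression, the node dynamics contribute at most $2\sum_je_j^T(\lambda_2P\Gamma-\eta P)e_j$ to $\dot V$. By the first, the coupling contributes $-2e^T(L\otimes P\Gamma)e\le-2\lambda_2\sum_je_j^TP\Gamma e_j$. Thus $\dot V\le-2\eta V$ almost everywhere. \qed

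\section{Conclusions}

For systems with independent rank-one switching terms, the largest advantage of a weighted $\ell_p$ measure over the circle criterion is of order exactly $\sqrt{p^*}$, when the dimension and the number of terms are unrestricted. A semidefinite program therefore bounds what any such measure with $1<p<\infty$ can certify. An unbounded advantage is possible only for $p=1$ and $p=\infty$.

Two points remain open. Our constant $C$ is large and has not been optimized. For polynomial Lyapunov functions of degree $2d$, we have shown only that the largest advantage lies between $\sqrt{2d-1}$ and $2d+1$.

\begin{thebibliography}{99}

\bibitem{AS} Z. Aminzare and E. D. Sontag, Synchronization of diffusively-connected nonlinear systems: results based on contractions with respect to general norms, \emph{IEEE Trans. Network Sci. Eng.} 1 (2014). See also arXiv:1312.7145.

\bibitem{Ando} T. And\^o, Contractive projections in $L_p$ spaces, \emph{Pacific J. Math.} 17 (1966).

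\bibitem{Arc} M. Arcak, Certifying spatially uniform behavior in reaction--diffusion PDE and compartmental ODE systems, \emph{Automatica} 47 (2011).

\bibitem{BN} A. Ben-Tal and A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, \emph{SIAM J. Optim.} 12 (2002).

\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.

\bibitem{dBLR} M. di Bernardo, D. Liuzza and G. Russo, Contraction analysis of switched systems: the case of Caratheodory systems and networks, arXiv:1110.0855 (2011).

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{JJ} W. B. Johnson and L. Jones, Every $L_p$ operator is an $L_2$ operator, \emph{Proc. Amer. Math. Soc.} 72 (1978).

\bibitem{KN} C. King and M. Nathanson, On the existence of a common quadratic Lyapunov function for a rank one difference, arXiv:math/0403467 (2004).

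\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, On contraction analysis for non-linear systems, \emph{Automatica} 34 (1998).

\bibitem{Meg} A. Megretski, How conservative is the circle criterion?, in \emph{Open Problems in Mathematical Systems and Control Theory}, Springer, 1999.

\bibitem{Meg2} A. Megretski, note of March 9, 2001, giving a negative answer to Problem 3 of \cite{Meg}, \texttt{perso.uclouvain.be/vincent.blondel/books/openprobs/problem30.pdf}.

\bibitem{Sol} \emph{Conservatism of the circle criterion---solution of a problem posed by A. Megretski}, as cited in A. Kharitenko, Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails, arXiv:2607.23599 (2026).

\bibitem{PJ} P. A. Parrilo and A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, \emph{Linear Algebra Appl.} 428 (2008).

\bibitem{PPWN} A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer, On convergence properties of piecewise affine systems, \emph{Int. J. Control} 80 (2007).

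\bibitem{Pis} G. Pisier, Grothendieck's theorem, past and present, \emph{Bull. Amer. Math. Soc.} 49 (2012).

\bibitem{PDB} A. V. Proskurnikov, A. Davydov and F. Bullo, The Yakubovich S-lemma revisited: stability and contractivity in non-Euclidean norms, arXiv:2207.14579 (2022).

\bibitem{SN} R. N. Shorten and K. S. Narendra, On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form, \emph{IEEE Trans. Automat. Control} 48 (2003).

\end{thebibliography}

\end{document}
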